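\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\oN}{\overline{N}}
\newcommand{\oP}{\overline{P}}
\newcommand{\reach}{\rightsquigarrow}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Semigroups with a Regular Element over Local Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a subsemigroup $\cS$, with interior points, of a simply connected
almost simple group $G$ over a non-archimedean local field, and suppose that
$\cS$ contains a regular hyperbolic element. We give a short proof that $\cS$
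has exactly one invariant control set in $G/P$, that the fixed points of type
$w$ of the regular hyperbolic elements of $\inte\cS$ form the set of
transitivity of a control set $D_w$, and that the distinct $D_w$ correspond to
the cosets of a standard parabolic subgroup $W(\cS)$ of the Weyl group. This
is a corrected form of a theorem of Firer and Miranda, who require only a
hyperbolic element and assert that there are no other control sets. We show by
examples that regularity cannot be omitted and that other control sets can
occur.
\end{abstract}

\tableofcontents

\section{Semigroups and their Control Sets}\label{s1}

This text concerns the regions of a flag manifold on which a semigroup acts
almost transitively, and the way in which the Weyl group labels them. We first
fix the vocabulary, which is that of Firer and Miranda \cite{FM}.

Let $G$ be a topological group, $X$ a coset space of $G$, and $\cS\subset G$ a
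semigroup whose interior $U=\inte\cS$ is not empty.

\begin{definition}
A \textbf{control set} is a set $D\subset X$ that has interior points and is
maximal for the property that $D\subset\cl(\cS x)$ for all $x\in D$. Its
\textbf{set of transitivity} is $D_0=\{x\in D: x\in\inte(\cS^{-1}x)\}$. Write
$D\le D'$ when $\cS D$ meets $D'$. The control sets that are maximal for $\le$
are called \textbf{invariant}.
\end{definition}

We work throughout with the relation
\[
x\reach y\quad\Longleftrightarrow\quad y\in Ux .
\]
It is transitive, because $\cS U\cup U\cS\subset U$. The sets $Ux$ and
$U^{-1}x$ are open, because orbit maps are open. The following standard
observation translates this relation into control sets.

\begin{proposition}\label{class}
If $x\reach x$, then exactly one control set contains $x$, namely
$D=\{y: y\in\cl(\cS x),\ x\in\cl(\cS y)\}$, and
$D_0=\{y: x\reach y\reach x\}$.
\end{proposition}

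\begin{proof}
The relation $y\in\cl(\cS x)$ is transitive, so $D$ is the largest set
containing $x$ such that $D\subset\cl(\cS y)$ for all $y\in D$. It contains
the neighbourhood $Ux\cap U^{-1}x$ of $x$, so it is a control set.

If $x\reach y\reach x$, then $y\in D$ and
$y\in U^{-1}y\subset\inte(\cS^{-1}y)$. Conversely, let $y\in D_0$. The orbit
$\cS x$ meets the neighbourhood $\cS^{-1}y$ of $y$, so
$y\in\cS x\subset\cS Ux\subset Ux$. The orbit $\cS y$ meets the neighbourhood
$U^{-1}x$ of $x$, so $x\in Uy$.
\end{proof}

For real semisimple groups, San Martin and Tonelli \cite{ST} described the
control sets on flag manifolds by means of the Weyl group; a recent account is
in \cite{PS}. Firer and Miranda took up the case in which $G$ is simply
connected and almost simple over a non-archimedean local field, with Weyl
group $W$, and $X$ is the maximal flag manifold $\B=G/P$. Let $\Xi$ be the set
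of regular hyperbolic elements of $U$, and let $b(h,w)$ be the fixed point of
type $w$ of such an element $h$ (see Section~\ref{s2}). Assuming that $\cS$
contains a hyperbolic element, \cite[Section 5]{FM} asserts the following.

\begin{enumerate}
\item[(A)] There is exactly one invariant control set, $D_1$.
\item[(B)] For each $w\in W$, the set $\{b(h,w):h\in\Xi\}$ is the set of
transitivity of a control set $D_w$, the invariant one when $w=1$.
\item[(C)] Every control set is one of the $D_w$.
\item[(D)] $W(\cS)=\{w:D_w=D_1\}$ is a subgroup generated by simple
reflections.
\item[(E)] $D_u=D_v$ if and only if $uv^{-1}\in W(\cS)$.
\end{enumerate}

In this form the theorem is false. Assertion (A) can fail when $\cS$ has no
\emph{regular} hyperbolic element (Example~\ref{ex3}), and (C) can fail even
when it has one (Example~\ref{ex2}). We prove (A), (B), (D) and (E)
\emph{under the hypothesis that $\cS$ contains a regular hyperbolic element};
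in rank one this is the original hypothesis. In place of (C), we show that the
$D_w$ are precisely the control sets containing a point fixed by an element of
$\Xi$. This proves the original statement for every semigroup for which it is
true (Remark~\ref{sharp}).

The proof rests on one observation: the fixed point of type $w$ reaches its
whole unstable Bruhat cell, and is reached from its whole stable cell. After a
conjugation this gives $UPwP=UwP$. It follows that $W(\cS)$ is the Weyl group
of the stabilizer of the set $UP$ under \emph{right} multiplication. That
stabilizer contains $P$, so it is parabolic, which is (D). The geodesic rays,
sectors, cones of translation vectors and case distinctions of \cite{FM} are
not needed, and the Euclidean building serves only to translate the definition
of a regular element. No result of \cite{FM} or of the real theory is assumed.
The same argument also proves the real theorem (Remark~\ref{real}).

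Several ingredients are borrowed. The statements, and the use of products
$sh^mt$ to obtain new regular elements, come from \cite{ST,FM}. Perturbing such
products is a familiar device for proximal elements \cite{Be}. The link between
reachable sets, Bruhat cells and subwords, which underlies Lemma~\ref{EuP} and
Theorem~\ref{thE}, is due to San Martin \cite{SM} in the real case. Benoist
\cite{Be} already constructed open semigroups of singular type over
non-archimedean fields, and Example~\ref{ex3} is an elementary instance of
that phenomenon. We have not seen the right stabilizer argument elsewhere.

Section~\ref{s2} lists the textbook facts about $G$ that we use,
Section~\ref{s3} contains the proof, and Section~\ref{s4} the counterexamples.

\section{Simple Groups over Local Fields}\label{s2}

The material of this section can be found in \cite[\S21]{Bo},
\cite[Ch.~IV, \S2]{Bou} and \cite[\S\S1--2]{Ti}. From now on $k$ is a
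non-archimedean local field, and $G$ is the group of $k$-points of an
isotropic, simply connected, almost simple $k$-group, with the topology coming
from $k$.

\subsection{The spherical Tits system}

Let $Z$ be the centralizer in $G$ of a maximal split torus, and $W$ the finite
Weyl group. Let $P=ZN$ and $\oP=Z\oN$ be opposite minimal parabolic subgroups,
with unipotent radicals $N$ and $\oN$, so that $P\cap\oP=Z$. For a set
$\Theta$ of simple roots, $W_\Theta$ is the group generated by the
corresponding reflections. We use the same letter for an element of $W$ and
for a representative in $G$. The \textbf{flag manifold} $\B=G/P$ is compact,
and $Z$ fixes each of the points $b_w=wP$.

\begin{enumerate}
\item[(G1)] $G=\bigsqcup_{w}PwP=\bigsqcup_{w}\oP wP$, and
$\oP wPr\subset\oP wP\cup\oP wrP$ for each $w\in W$ and each simple reflection
$r$.
\item[(G2)] Every subgroup of $G$ containing $P$ is of the form $PW_\Theta P$.
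\item[(G3)] The set $\oP P=\oN ZN$ is open and dense in $G$, and hence so is
its inverse $P\oP$. For each $w\in W$,
\[
wPw^{-1}=(\oN\cap wNw^{-1})\,Z\,(N\cap wNw^{-1}).
\]
\end{enumerate}
The formulas with $\oP$ in (G1) are the usual ones for $P$, multiplied on the
left by the longest element $w_0$ of $W$.

\subsection{The action of regular hyperbolic elements}

The elements of $G$ that translate the standard apartment of the Euclidean
building are those of $Z$. The translation vector is a homomorphism $\nu$ from
$Z$ to a real vector space $\mathfrak a$. Let $\mathfrak a^+$ be the open Weyl
chamber corresponding to $P$, and put $Z^+=\nu^{-1}(\mathfrak a^+)$.
Conjugation by $z\in Z$ shifts the filtration of the root group of $\alpha$ by
$\alpha(\nu(z))$, which gives our last fact.

\begin{enumerate}
\item[(G4)] If $h\in Z^+$, $n\in N$ and $\bar n\in\oN$, then
$h^{-m}nh^m\to1$ and $h^m\bar nh^{-m}\to1$ as $m\to+\infty$.
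\end{enumerate}

An element of $G$ is \textbf{hyperbolic} if it translates some geodesic line
of the building non-trivially, and \textbf{regular} if moreover each such line
lies in only one apartment. By thickness, a line parallel to a wall lies in
several apartments. So the regular hyperbolic elements are those that
translate an apartment in a direction parallel to no wall (see
\cite[Lemma 2.3]{CC}). In other words, \emph{they are the conjugates of the
elements of $Z^+$}.

Since $Pb_w=Nb_w$ and $\oP b_w=\oN b_w$, (G4) implies
\begin{equation}\label{dyn}
h^{-m}p\,b_w\to b_w,\qquad h^{m}\bar p\,b_w\to b_w
\qquad(h\in Z^+,\ p\in P,\ \bar p\in\oP).
\end{equation}
By (G1), the $b_w$ are therefore the only fixed points of $h\in Z^+$. For
$h\in gZ^+g^{-1}$, the \textbf{fixed point of type} $w$ is $b(h,w)=gb_w$. This
does not depend on $g$: the attractor $gb_1$ and the repeller $gb_{w_0}$ of
$h$ determine the coset $gZ$.

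\section{Control Sets on the Flag Manifold}\label{s3}

\emph{Throughout this section, $\cS\subset G$ is a semigroup with non-empty
interior $U$ that contains a regular hyperbolic element.} Consider the open set
\[
\Omega=\{g\in G: gZ^+g^{-1}\cap U\ne\emptyset\}.
\]
By definition, $\{b(h,w):h\in\Xi\}=\Omega b_w$. Our first lemma produces
elements of $\Omega$.

\begin{lemma}\label{closing}
Suppose that $\cS$ meets $Z^+$. If $s,t\in U$ and $ts=\bar nzn$ with
$\bar n\in\oN$, $z\in Z$ and $n\in N$, then $sn^{-1}\in\Omega$.
\end{lemma}

\begin{proof}
Take $h\in\cS\cap Z^+$ and put $g=sn^{-1}$, so that $zg^{-1}=\bar n^{-1}t$. By
(G4), both $\varepsilon_m=h^m\bar n^{-1}h^{-m}$ and $\delta_m=h^{-m}n^{-1}h^m$
tend to $1$. We have
\[
g\,(h^mz)\,g^{-1}=sn^{-1}h^m\bar n^{-1}t
=(s\,n^{-1}\varepsilon_mn)\;h^m\;(\delta_mt).
\]
The two outer factors on the right tend to $s$ and $t$, so the product lies in
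$U$ for large $m$. Also $\nu(h^mz)=m\nu(h)+\nu(z)$ lies in $\mathfrak a^+$ for
large $m$.
\end{proof}

Conjugating $\cS$ only translates its control sets and its fixed points of
each type. We may thus assume that $\cS$ meets $Z^+$. The open set $UU$ meets
$\oN ZN$ by (G3), so the lemma gives $\Omega\ne\emptyset$, that is,
$\Xi\neq\emptyset$. After a second conjugation \emph{we assume that
$1\in\Omega$}, which means that $U$ meets $Z^+$.

\begin{lemma}\label{cells}
For $g\in\Omega$, $w\in W$, $p\in P$ and $\bar p\in\oP$,
\[
g\bar p\,b_w\reach g\,b_w\reach gp\,b_w .
\]
\end{lemma}

\begin{proof}
Take $h\in U\cap gZ^+g^{-1}$. It fixes $x=gb_w$, so $U^{-1}x$ and $Ux$ are
neighbourhoods of $x$. By \eqref{dyn}, for large $m$ we have
$h^mg\bar pb_w\in U^{-1}x$ and $h^{-m}gpb_w\in Ux$. Since $h^m\in U$, both
relations follow.
\end{proof}

In particular $b_w\reach b_w$. Let $D_w$ be the control set containing $b_w$,
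given by Proposition~\ref{class}. By the same proposition,
\begin{equation}\label{equal}
D_u=D_v\quad\Longleftrightarrow\quad b_u\reach b_v\reach b_u .
\end{equation}

\begin{theorem}\label{thA}
Every $x\in\B$ satisfies $x\reach b_1$, and $D_1=\cl(\cS b_1)$ is the only
invariant control set.
\end{theorem}

\begin{proof}
The open set $Ux$ meets the dense set $\oP b_1$, so $x\reach b_1$ by
Lemma~\ref{cells}. Hence $D\le D_1$ for every control set $D$.
Proposition~\ref{class} now gives $D_1=\cl(\cS b_1)$, so $\cS D_1\subset D_1$
and $D_1$ is maximal.
\end{proof}

\begin{theorem}\label{thB}
For each $w\in W$ we have $(D_w)_0=\{b(h,w):h\in\Xi\}$. A control set is one
of the $D_w$ if and only if it contains a point fixed by an element of $\Xi$.
\end{theorem}

\begin{proof}
Let $g,g'\in\Omega$. The set $\{f\in\Omega: fb_w\reach g'b_w\}$ is open and
contains $g'$. It therefore contains a point $f=gp\bar p$ of the dense set
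$gP\oP$. Applying Lemma~\ref{cells} to $g$ and to $f$, we get
\[
gb_w\reach gp\,b_w=f\bar p^{\,-1}b_w\reach fb_w\reach g'b_w .
\]
Taking $g=1$, and then $g'=1$, we obtain $\Omega b_w\subset(D_w)_0$ from
Proposition~\ref{class}.

Conversely, let $x\in(D_w)_0$, so that $x=sb_w$ and $tx=b_w$ with $s,t\in U$.
Then $ts\in wPw^{-1}$, and (G3) gives $ts=\bar nzn$ with $nb_w=b_w$. By
Lemma~\ref{closing}, $x=sn^{-1}b_w\in\Omega b_w$.

The points fixed by elements of $\Xi$ are thus those of $\bigcup_w(D_w)_0$.
Each lies in exactly one control set, which proves the last assertion.
\end{proof}

\subsection{The subgroup $W(\cS)$}

To decide which of the $D_w$ coincide, put $W(\cS)=\{w\in W:D_w=D_1\}$ and
\[
E=UP=\{g\in G: b_1\reach gb_1\}.
\]
Note that $1\in E$ and $UEP\subset E$. Since $b_w\reach b_1$ for every $w$,
\eqref{equal} shows that
\begin{equation}\label{WS}
W(\cS)=\{w\in W: w\in E\}.
\end{equation}

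\begin{lemma}\label{EuP}
For $u\in W$ we have $EuP=UuP$. Thus $b_u\reach b_v$ if and only if
$v\in EuP$.
\end{lemma}

\begin{proof}
Lemma~\ref{cells} with $g=1$ gives $Pu\subset UuP$. Hence
$EuP=UPuP\subset UuP$. The other inclusion holds because $U\subset E$.
\end{proof}

\begin{theorem}\label{thD}
There is a set $\Theta$ of simple roots with $W(\cS)=W_\Theta$.
\end{theorem}

\begin{proof}
The set $Q=\{g\in G: Eg\subset E\}$ is closed under products and contains $P$.
Let $w\in W$. If $w\in Q$, then $w\in E$, because $1\in E$. If $w\in E$, then
$Ew\subset UwP\subset UEP\subset E$ by Lemma~\ref{EuP}, so $w\in Q$. By
\eqref{WS} and (G1), it follows that $Q=PW(\cS)P$ and that $W(\cS)$ is closed
under products. Being finite and non-empty, $W(\cS)$ is a group, and therefore
so is $Q$. By (G2), $Q=PW_\Theta P$ for some $\Theta$, whence
$W(\cS)=W_\Theta$.
\end{proof}

\begin{theorem}\label{thE}
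For $u,v\in W$, the equality $D_u=D_v$ is equivalent to $uv^{-1}\in W(\cS)$.
Thus $w\mapsto D_w$ induces a bijection from $W(\cS)\backslash W$ onto
$\{D_w:w\in W\}$.
\end{theorem}

\begin{proof}
If $w\in W(\cS)$, then $wu\in EuP$, so $b_u\reach b_{wu}$. The same argument
with $w^{-1}$ gives $b_{wu}\reach b_u$. Hence $D_{wu}=D_u$.

For the converse, fix a fibre of the map $w\mapsto D_w$ and an element $u$ of
least length in it. It suffices to show that every $v$ in this fibre lies in
$W(\cS)u$. As $b_u\reach b_v$, we have $v\in euP$ for some $e\in E$. Let
$\oP wP$ be the double coset containing $e$. Then $b_1\reach eb_1\reach b_w$
by Lemma~\ref{cells}, so $w\in W(\cS)$.

Take a reduced expression $u=r_1\cdots r_l$. Since
$v\in\oP wP\,r_1\cdots r_l\,P$, repeated use of (G1) gives $v=wu'$, where $u'$
is the product of a subword of $r_1\cdots r_l$. By the first paragraph
$D_{u'}=D_v$, so $u'$ lies in the same fibre. By the choice of $u$, no letter
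has been omitted. Hence $v=wu$.
\end{proof}

\section{Two Counterexamples}\label{s4}

Let $\cO$ be the ring of integers of $k$ and $\pi$ a uniformizer. Both
examples use the fact that, for a compact open set $V\subset\B$, the semigroup
$\{g\in G: gV\subset V\}$ is open and contains $1$.

\begin{example}[A hyperbolic element does not suffice for (A)]\label{ex3}
Let $G=\mathrm{SL}_3(k)$, so that $\B$ is the space of complete flags in
$k^3$. For $j=2,3$, let $V_j$ be the set of flags whose reduction modulo $\pi$
is $\langle e_1\rangle\subset\langle e_1,e_j\rangle$. Writing
$\{j,l\}=\{2,3\}$, these are the flags
\[
\langle v\rangle\subset\langle v,\,e_j+ce_l\rangle,\qquad
v=e_1+ae_2+be_3,\qquad a,b,c\in\pi\cO .
\]
The sets $V_2$ and $V_3$ are compact, open and disjoint. Let
\[
\cS=\{g\in G: gV_2\subset V_2,\ gV_3\subset V_3\}.
\]
This open semigroup contains the hyperbolic element
$\operatorname{diag}(\pi^{-2},\pi,\pi)$, which acts on each $V_j$ by
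$(a,b,c)\mapsto(\pi^3a,\pi^3b,c)$. It also contains the kernel of
$\mathrm{SL}_3(\cO)\to\mathrm{SL}_3(\cO/\pi\cO)$, which is transitive on each
$V_j$. So $\cl(\cS x)=V_j$ for all $x\in V_j$, and $V_2$ and $V_3$ are two
invariant control sets. By Theorem~\ref{thA}, $\cS$ contains no regular
hyperbolic element.
\end{example}

\begin{example}[A regular hyperbolic element does not suffice for (C)]
\label{ex2}
Let $G=\mathrm{SL}_2(k)$, so that $\B=k\cup\{\infty\}$ and $|W|=2$. The open
semigroup
\[
\cS=\{g\in G: g\cO\subset\cO,\ g(\pi\cO)\subset\pi\cO\}
\]
contains the regular hyperbolic element $\operatorname{diag}(\pi,\pi^{-1})$,
which acts by $x\mapsto\pi^2x$. The identity lies in $U$, so every point lies
in a control set, by Proposition~\ref{class}. Since
$\cl(\cS\cdot0)\subset\pi\cO$ and $\cl(\cS\cdot1)\subset\cO$, the points $0$,
$1$ and $\infty$ lie in three different control sets, each with a non-empty
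set of transitivity.
\end{example}

The two failures have the same cause. The map $\nu$ is locally constant, so an
element of $Z$ that is not regular cannot be made regular by a small
perturbation. The first proposition of \cite[Section 5]{FM}, and step (1) in
the classification of control sets given there, pass to a regular element in a
way that is valid only over the reals.

\begin{remark}[The corrections are forced]\label{sharp}
Every semigroup with non-empty interior admits a point $y\in\B$ with
$y\reach y$. Indeed, by compactness there is a minimal non-empty closed set
$F$ with $\cS F\subset F$. Take $x\in F$ and $y\in Ux$. Then $\cS y$ is dense
in $F$, so it meets the neighbourhood $U^{-1}y$ of $x$, and $y\reach y$. Thus
some set of transitivity is non-empty, and (B) and (C) cannot both hold when
$\Xi=\emptyset$. By Section~\ref{s3}, assertions (A)--(E) therefore hold
together if and only if $\Xi\ne\emptyset$ and every control set contains a
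point fixed by an element of $\Xi$.
\end{remark}

\begin{remark}[The real case]\label{real}
Facts (G1)--(G4) also hold in a connected non-compact real semisimple Lie
group with finite centre, with $Z=MA$ and $\nu(ma)=\log a$. So
Section~\ref{s3} applies unchanged. In that setting the regular elements of
$P$ are dense in $P$. Whenever $y\reach y$, the non-empty open subset
$U\cap G_y$ of the stabilizer $G_y$ therefore meets $\Xi$. By the argument of
Remark~\ref{sharp}, our hypothesis is then automatic, and the $D_w$ are all
the control sets containing a point $y$ with $y\reach y$. These are the
control sets classified in \cite{ST}.

Regular elements are taken there in conjugates of $A^+$ rather than $MA^+$,
but this gives the same set $\Omega$. Indeed, if $ma$ lies in an open
semigroup, so does $a^{j+1}=(ma)^j(m^{-j}a)$ whenever $j\geq1$ and $m^{-j}$ is
close enough to $m$. Such a $j$ exists because $M$ is compact.
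\end{remark}

\end{document}
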